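\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Def}[Th]{Definition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{The Price of Anarchy of the Game of Marginal Utilities\\ and of Smooth Convex Commons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game of marginal utilities, $m\ge2$ players divide fixed resources among projects whose outputs are shared in proportion to the investments. We determine how inefficient its equilibria can be. The main bound holds for all convex monotone preferences and all differentiable, concave, strictly increasing technologies that are common to the players. Starting from a pure Nash equilibrium, no reallocation of inputs and outputs benefits every player by a factor larger than
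\[
\gamma_m=\frac{3m^2-6m+2+2(m-1)\sqrt{(m-1)(3m-1)}}{m(3m-4)}.
\]
The factor is measured in units of output, and for linear utilities it is the ratio of payoffs. The constant is best possible for every $m$, already in the game of marginal utilities with player-specific returns. It is the golden ratio for two players and $9/5$ for three, and it increases to $1+2/\sqrt3$. When the technologies are player-specific as well, and the comparison is with other strategy profiles, $1+2/\sqrt3$ bounds the resource-weighted geometric mean of the gains. This is sharp whenever nobody owns more than half of the resources. For the rational payoffs of the game, this bound extends to correlated equilibria but not to coarse correlated equilibria. For the original game with common parameters, we find the exact price of anarchy for every resource vector.
\end{abstract}

\section{Introduction and Motivation}\label{sec_intro}

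How much can be lost when several investors spread fixed resources over common projects, and each project pays out in proportion to the stakes? An investor collects the average return of a project while adding only its marginal return, so projects with strongly diminishing returns attract too much. If the investors also value the projects differently, part of each output goes to those who want it least. Sonin, Gaitsgori, and Malinovsky~\cite{SGM} study the first effect in the \emph{game of marginal utilities}, where player $j$ divides a resource $r^j$ among $n$ projects and receives
\begin{equation}\label{eq_rational}
    F^j(x)=\sum_{i=1}^n\frac{a_i^j\,x_i^j}{b_i^j+\sum_{\ell=1}^m x_i^\ell}.
\end{equation}
In their model the returns $a_i^j=a_i$ and the baselines $b_i^j=b_i$ are common to all players. They prove that the equilibrium is unique and describe its structure. They ask for sharp price-of-anarchy bounds, including bounds that use the resource vector, and they single out player-specific parameters as the most important extension. We find the worst-case loss in the original game and in both of its player-specific versions.

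The question belongs to an older and larger setting. Suppose that project $i$ turns a total input $X_i$ into $f_i(X_i)$ units of a good, that this output is shared in proportion to the inputs, and that the players have arbitrary convex preferences over the goods. This is the classical model of the commons~\cite{Gordon,MoulinWatts}, with several commons at once. Leisure can be included as a project with $f(X)=X$, and \eqref{eq_rational} is the case of linear preferences and $f(X)=X/(b+X)$. That equilibria of such games are typically inefficient is the tragedy of the commons. We compute the worst-case size of this inefficiency for each number of players, and we show that the payoffs \eqref{eq_rational} are extremal.

\paragraph{Main results.}
The results come in three parts, according to how much the players are allowed to differ. Throughout, technologies are differentiable, concave, and strictly increasing, and preferences are convex and monotone.

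The principal result concerns common technologies. Utilities of different players are not comparable, so we measure the loss at an equilibrium by the largest factor by which a planner could benefit \emph{all} players at once. This is the reciprocal of Debreu's coefficient of resource utilization~\cite{Debreu}. Over pure equilibria of $m$-player games, the supremum of the loss is exactly
\begin{equation}\label{eq_gamma}
    \gamma_m:=\frac{3m^2-6m+2+2(m-1)\sqrt{(m-1)(3m-1)}}{m(3m-4)}.
\end{equation}
In particular,
\[
    \gamma_2=\frac{1+\sqrt5}{2},\qquad \gamma_3=\frac95,\qquad
    \gamma_m\uparrow\gamma_\infty:=1+\frac2{\sqrt3}\approx2.155 .
\]
Thus the coefficient of resource utilization always exceeds $2\sqrt3-3\approx0.464$. The upper bound lets the planner pool the resources and redistribute the outputs. The matching examples need neither power. They are games \eqref{eq_rational} with common baselines, and for $m\ge3$ they have only one equilibrium.

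The second result concerns players who all value total output in the same way, as in~\cite{SGM}. The loss is then the usual ratio of optimal to equilibrium welfare. For each resource vector $r^1\ge\dots\ge r^m$ with sum $R$, its supremum is
\begin{equation}\label{eq_pi}
    \pi(r):=1+\max_{0<h\le r^1}\left(\frac{R}{S(h)}+\frac{h}{S(h)-h}\right)^{-1},
    \qquad S(h):=\sum_{j=1}^m\min\{r^j,h\}.
\end{equation}
This number is at most $2-1/m$, with equality only for equal resources.

The third result allows player-specific technologies, such as player-specific baselines. No change of strategy profile raises the resource-weighted geometric mean of the players' gains above $\gamma_\infty$. This is sharp for every resource vector with $r^1\le R/2$, in particular for two equal players. For the payoffs \eqref{eq_rational} the same constant holds at every correlated equilibrium. At coarse correlated equilibria it can fail, and there we prove the weaker bound $(3+\sqrt5)/2$. These two notions describe the long-run outcomes of regret-based learning. They matter here because best-response dynamics need not converge~\cite{SGM,Ghosh}.

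\paragraph{The role of production and related literature.}
The closest results treat one of the two sources of loss at a time. Without baselines the supply of each good is fixed, and only misallocation remains. For utilities that are quasilinear in money, Johari and Tsitsiklis~\cite{JT} prove that proportional allocation attains $3/4$ of the optimal welfare. With fixed budgets one obtains the Trading Post game~\cite{FLZ}, for which Br\^anzei, Gkatzelis, and Mehta~\cite{BGM} bound the geometric mean of the gains by $2$. Our examples show that this bound does not survive positive baselines, since $\gamma_7>2$. With common baselines, \eqref{eq_rational} is the Chinese auction with auctioneer's tickets, for which Br\^anzei, Forero, Larson, and Miltersen~\cite{BFLM} prove that an equilibrium exists. Maljkovic, Nilsson, and Geroliminis~\cite{MNG} compute equilibria and optima of a related game.

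With common values only overcrowding remains. A bound of $2$ is then familiar from valid utility games~\cite{Vetta}, and it appears for the choice of projects in Kleinberg and Oren~\cite{KO} and in Bachrach, Syrgkanis, and Vojnovi\'c~\cite{BSV}. The contribution of \eqref{eq_pi} is the exact dependence on the resources. For a single commons and quasilinear preferences, Moulin~\cite{Moulin} studies the ratio of \emph{net} surpluses under average cost sharing, which can be of order $1/m$. The constant $1+2/\sqrt3$ also occurs in work of Nguyen and Vojnovi\'c~\cite{NV} on a different game, in which a revenue-maximizing seller chooses weights for the bidders. We know of no earlier sharp bound for commons with production and general convex preferences.

Several ideas in the proofs are borrowed. Replacing preferences by linear ones at the equilibrium follows~\cite{JT}. The reduction to one congested resource and one uncongested alternative is modeled on Roughgarden's analysis of selfish routing~\cite{RoughTop}. Pricing the comparison allocation at the equilibrium loads follows~\cite{BGM}. Roughgarden and Schoppmann~\cite{RS} showed, for splittable congestion games, that first-order arguments can reach correlated equilibria without reaching coarse ones.

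Section~\ref{sec_model} sets up the model and states the main theorem. Section~\ref{sec_values} converts the equilibrium conditions into prices, and Section~\ref{sec_local} uses them to reduce the problem to one project. Section~\ref{sec_global} derives $\gamma_m$, and Section~\ref{sec_common} derives $\pi(r)$. Section~\ref{sec_specific} treats player-specific technologies and correlated play. Sections~\ref{sec_examples} and~\ref{sec_open} contain examples and open problems.

\section{Model and Main Result}\label{sec_model}

As in~\cite{SGM}, subscripts $i=1,\dots,n$ refer to projects and superscripts $j=1,\dots,m$ refer to players. We assume $m\ge2$. The resources are $r^1\ge\dots\ge r^m>0$, and their sum is $R$. Player $j$ chooses $x^j$ from
\[
    \Delta^j:=\Bigl\{\xi\in\R_+^n:\sum_{i}\xi_i=r^j\Bigr\}.
\]
For a profile $x=(x^1,\dots,x^m)$, the total input of project $i$ and the share of player $j$ in it are
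\[
    X_i:=\sum_j x_i^j,\qquad s_i^j:=x_i^j/X_i,
\]
with $s_i^j:=0$ if $X_i=0$. Project $i$ is \emph{used} if $X_i>0$.

A \emph{technology} is a continuous, concave, strictly increasing function $f:\R_+\to\R_+$ that is differentiable on $(0,\infty)$ and satisfies $f(0)=0$. In a \emph{commons game}, player $j$ has a technology $f_i^j$ for each project. She receives the bundle $y^j(x)\in\R^n_+$ and the payoff $F^j(x)$ given by
\[
    y_i^j(x):=s_i^j\,f_i^j(X_i),\qquad F^j(x):=U^j\bigl(y^j(x)\bigr).
\]
The utility $U^j:\R_+^n\to\R$ is quasiconcave and nondecreasing, and it increases strictly when all coordinates increase strictly. The game has \emph{common technologies} if $f_i^j=f_i$ for all $j$. It has \emph{common returns} if, in addition, $U^j(y)=\sum_iy_i$ for all $j$.

We write $\M_2$ for the class of games \eqref{eq_rational} with positive parameters. Its subclass $\M_1$, defined by $b_i^j=b_i$, has the common technologies $f_i(X)=X/(b_i+X)$ and the utilities $U^j(y)=a^j\cdot y$. The subclass $\M_0$, in which also $a_i^j=a_i$, is the model of~\cite{SGM}. It has common returns, with $f_i(X)=a_iX/(b_i+X)$.

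An \emph{equilibrium} is a pure Nash equilibrium unless stated otherwise. A random profile $x$ is a \emph{correlated equilibrium} if, for each $j$, almost surely $x^j$ maximizes $\xi\mapsto\E[F^j(\xi,x^{-j})\mid x^j]$ over $\Delta^j$. It is a \emph{coarse correlated equilibrium} if $\E F^j(x)\ge\E F^j(\xi,x^{-j})$ for all $j$ and all $\xi\in\Delta^j$.

\begin{Def}[Gain and loss]\label{def_loss}
Let $x$ be an equilibrium. A bundle $w\in\R_+^n$ gives player $j$ a \emph{gain} $g>0$ if $U^j(w/g)\ge F^j(x)$.

With common technologies, bundles $w^1,\dots,w^m$ are \emph{feasible} if there are inputs $Z_i\ge0$ with $\sum_iZ_i\le R$ and $\sum_jw_i^j\le f_i(Z_i)$ for all $i$. The \emph{loss} $\Lambda(x)$ is the supremum of the numbers $g$ for which some feasible bundles give every player a gain $g$.
\end{Def}

These notions depend only on the preferences. For a linear utility, a gain $g$ means $U^j(w)\ge gF^j(x)$. For a concave nonnegative utility and $g\ge1$, the inequality $U^j(w)\ge gF^j(x)$ implies a gain $g$, so upper bounds on $\Lambda$ also limit the factor by which all payoffs can be raised. With common returns, $\Lambda(x)=W^\ast/W(x)$, where $W(x):=\sum_if_i(X_i)$ is the welfare and $W^\ast$ is its maximum.

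Our results are collected in the following theorem.

\begin{Th}\label{thm_main}
Let $m\ge2$, and let $\gamma_m$ and $\pi(r)$ be given by \eqref{eq_gamma} and \eqref{eq_pi}.
\begin{enumerate}[label=\textup{(\roman*)}]
    \item\label{it_one} \textup{(One-project principle.)} Fix a family of technologies that contains $f(X)=X$. The supremum of $\Lambda$ over $m$-player games with common technologies from this family equals the supremum, over the family, of the one-project ratio \eqref{eq_rho}.

    \item\label{it_gamma} \textup{(Common technologies.)} Every equilibrium of a game with common technologies satisfies $\Lambda(x)\le\gamma_m$. The constant is best possible in $\M_1$ with equal resources, and for $m\ge3$ even among such games with a unique equilibrium.

    \item\label{it_pi} \textup{(Common returns.)} Every equilibrium of a game with common returns satisfies $W^\ast/W(x)\le\pi(r)$. For every resource vector $r$, the constant is best possible in $\M_0$ with two projects.

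    \item\label{it_specific} \textup{(Player-specific technologies.)} Let $x$ be an equilibrium of any commons game, and let $z$ be any profile. If $y^j(z)$ gives each player $j$ a gain $g^j$, then $\prod_j(g^j)^{r^j/R}\le\gamma_\infty$. For every $r$ with $r^1\le R/2$, the constant is best possible in $\M_2$, even with equal gains.

    \item\label{it_corr} \textup{(Correlated play.)} In $\M_2$, every correlated equilibrium $x$ and every profile $z$ satisfy
    \[
        \prod_j\left(\frac{F^j(z)}{\E F^j(x)}\right)^{r^j/R}\le\gamma_\infty .
    \]
    For coarse correlated equilibria the product can exceed $\gamma_\infty$, but it is at most $(3+\sqrt5)/2$.
\end{enumerate}
\end{Th}

Parts \ref{it_one}--\ref{it_specific} are Propositions~\ref{prop_one_project}, \ref{prop_gamma}, \ref{prop_pi}, and \ref{prop_specific}, in this order. Part \ref{it_corr} combines Propositions~\ref{prop_ce} and~\ref{prop_cce} with the last example of Section~\ref{sec_examples}.

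\section{Equimarginal Values}\label{sec_values}

At an equilibrium, each player equalizes her marginal utilities over the projects she uses. In this section we use that principle to express what every good is worth to her in units of the resource. The resource then serves as a common unit for all players.

For a technology $f$ and an input $X>0$, define the average return and the \emph{crowding index} by
\[
    P:=\frac{f(X)}{X},\qquad e:=1-\frac{f'(X)}{P}.
\]
Since $0<f'(X)\le P$, we have $0\le e<1$. A linear technology has $e=0$, and $f(X)=X/(b+X)$ has $e=X/(b+X)$. The tangent line at $X$ gives
\begin{equation}\label{eq_tangent}
    f(Z)\le P\bigl(eX+(1-e)Z\bigr),\qquad Z\ge0 .
\end{equation}
We write $P_i^j$ and $e_i^j$ for these quantities when $f=f_i^j$ and $X=X_i$. With common technologies we omit the superscript.

\begin{Lem}[Residual technology]\label{lem_residual}
Let $f$ be a technology and $u\ge0$. Then $\varphi(\xi):=\xi f(u+\xi)/(u+\xi)$, with $\varphi(0):=0$, is a technology. If $X:=u+\xi>0$ and $s:=\xi/X$, then $\varphi'(\xi)=P(1-es)$.
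\end{Lem}

\begin{proof}
Differentiation gives $\varphi'(\xi)=(1-s)P+sf'(X)=P(1-es)>0$. As $\xi$ grows, neither $P$ nor $f'(X)$ increases, and the weight $s$ on the smaller of the two does not decrease. Hence $\varphi'$ is nonincreasing. Continuity at zero follows from $0\le\varphi\le f$.
\end{proof}

In particular, with linear utilities each payoff is concave in the player's own strategy. A profile at which all marginal utilities $\partial F^j/\partial x_i^j$ equal one is then an equilibrium. We use this to construct examples.

\begin{Prop}[Equimarginal values]\label{prop_values}
Let $x$ be an equilibrium of a commons game. For each player $j$ there is a vector $v^j\in\R_+^n$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
    \item If a bundle $w$ gives player $j$ a gain $g$, then $v^j\cdot w\ge g\,v^j\cdot y^j(x)$.
    \item If project $i$ is used, then $v_i^jP_i^j(1-e_i^js_i^j)\le1$, with equality when $s_i^j>0$.
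    \item If project $i$ is unused, then $v_i^jf_i^j(Z)\le Z$ for all $Z\ge0$.
\end{enumerate}
If $U^j(y)=a^j\cdot y$, one can take $v^j=a^j/c^j$ for some $c^j>0$.
\end{Prop}

\begin{proof}
Fix $x^{-j}$, and let $\varphi_i$ be the residual technologies of player $j$. By Lemma~\ref{lem_residual}, the set
\[
    Y:=\{w\in\R_+^n:\text{ there is }\xi\in\Delta^j\text{ with }w_i\le\varphi_i(\xi_i)\text{ for all }i\}
\]
is convex. The set $Y':=\{w\in\R^n_+:U^j(w)>F^j(x)\}$ is convex and contains $y^j(x)+(0,\infty)^n$. It is disjoint from $Y$ because $x^j$ is a best response. Hence there is $\alpha\ne0$ with $\alpha\cdot w\le\alpha\cdot w'$ for all $w\in Y$ and $w'\in Y'$, and necessarily $\alpha\ge0$.

Every $w'$ with $U^j(w')\ge F^j(x)$ is a limit of the points $w'+\eps(1,\dots,1)\in Y'$. This has two consequences. First, since $y^j(x)\in Y$, property (a) holds for $\alpha$. Second, taking $w'=y^j(x)$ shows that $x^j$ maximizes $\sum_i\alpha_i\varphi_i(\xi_i)$ over $\Delta^j$. For a linear utility, both statements hold with $\alpha=a^j$.

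The $\varphi_i$ are increasing, so the constraint may be relaxed to $\sum_i\xi_i\le r^j$. By Lagrange duality there is $c^j\ge0$ such that each $x_i^j$ maximizes $\alpha_i\varphi_i(\xi)-c^j\xi$ over $\xi\ge0$. Some $\alpha_i\varphi_i$ is strictly increasing, so $c^j>0$. Put $v^j:=\alpha/c^j$. Property (b) is the first-order condition for this maximum. For an unused project, $\varphi_i=f_i^j$ and the maximum is zero, which is (c).
\end{proof}

For a used project, property (b) and \eqref{eq_tangent} give
\begin{equation}\label{eq_two_values}
    v_i^j\,y_i^j(x)=\frac{s_i^jX_i}{1-e_i^js_i^j},
    \qquad
    v_i^jf_i^j(Z)\le Z+\frac{e_i^jX_i}{1-e_i^js_i^j}\quad(Z\ge0).
\end{equation}

\section{Local Structure: Reduction to One Project}\label{sec_local}

Assume now that the technologies are common. Consider one project with technology $f$, input $X>0$, and shares $s=(s^1,\dots,s^m)$, where $s^j\ge0$ and $\sum_js^j=1$. Put $\bar s:=\max_js^j$ and
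\[
    \bar v:=\frac1{P(1-e\bar s)},\qquad
    G:=\max_{0\le Z\le X}\bigl(\bar vf(Z)-Z\bigr),\qquad
    D:=X\sum_j\frac{s^j}{1-es^j}.
\]
Here $D$ is the value that the project delivers at equilibrium, and $G$ is the net value that it could deliver to its largest shareholder. The \emph{one-project ratio} is
\begin{equation}\label{eq_rho}
    \rho(f,X,s):=\frac{X+G}{D}.
\end{equation}
Since $\bar vf'(X)=(1-e)/(1-e\bar s)\le1$, the number $G$ is also the maximum over all $Z\ge0$. By \eqref{eq_tangent}, $G\le eX/(1-e\bar s)$. Therefore
\begin{equation}\label{eq_rho_bound}
    \rho(f,X,s)\le\Bigl(1+\frac{e}{1-e\bar s}\Bigr)\Big/\sum_j\frac{s^j}{1-es^j}.
\end{equation}

The two halves of the next proposition together prove Theorem~\ref{thm_main}\ref{it_one}.

\begin{Prop}[One-project principle]\label{prop_one_project}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every equilibrium $x$ of a game with common technologies satisfies
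\begin{equation}\label{eq_certificate}
    \Lambda(x)\le\frac{\sum_i(X_i+G_i)}{\sum_iD_i}\le\max_i\rho(f_i,X_i,s_i),
\end{equation}
where $i$ runs over the used projects.
\item For every triple $(f,X,s)$ there is a game with $m$ copies of $f$, one project with technology $Z\mapsto Z$, linear utilities, and equal resources that has an equilibrium with loss $\rho(f,X,s)$.
\end{enumerate}
\end{Prop}

\begin{proof}
(a) Let $w^1,\dots,w^m$ be feasible with inputs $Z_i$, and suppose that they give every player a gain $g$. By \eqref{eq_two_values} and Proposition~\ref{prop_values}(a),
\[
    g\sum_{i\text{ used}}D_i=g\sum_jv^j\cdot y^j(x)\le\sum_jv^j\cdot w^j\le\sum_{i=1}^n\Bigl(\max_jv_i^j\Bigr)f_i(Z_i).
\]
For a used project we have $\max_jv_i^j\le\bar v_i$, so its term on the right is at most $Z_i+G_i$. The term of an unused project is at most $Z_i$. Since $\sum_iZ_i\le R=\sum_iX_i$, we obtain \eqref{eq_certificate}.

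(b) Relabel the shares so that $s^1=\bar s$, and give every player the resource $X$. In copy $i$, let player $j$ hold the share $s_i^j:=s^{j-i+1}$ of the input $X$, with the superscript read modulo $m$. Each player holds each share once, so she spends exactly $X$, and the linear project is unused. Let her value a unit of good $i$ at $1/(P(1-es_i^j))$ and a unit of the linear good at one. By Lemma~\ref{lem_residual}, all marginal utilities equal one. The profile is thus an equilibrium, and every payoff is $D$.

Let $Z\le X$ attain the maximum $G$. If each player $j$ invests $Z$ in copy $j$ and $X-Z$ in the linear project, every payoff becomes $X+G$. Hence the loss is at least $\rho(f,X,s)$, and (a) gives equality.
\end{proof}

\begin{remark}[An efficiency certificate]
The bound \eqref{eq_certificate} can be evaluated without knowing the preferences. In $\M_1$, with the loads $L_i:=b_i+X_i$, its terms are
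\[
    G_i=\Biggl(\frac{L_i}{\sqrt{L_i-\max_jx_i^j}}-\sqrt{b_i}\Biggr)^{2},
    \qquad
    D_i=\sum_j\frac{L_ix_i^j}{L_i-x_i^j}.
\]
An observer who sees the baselines and the equilibrium investments can therefore bound the loss even if the returns $a_i^j$ are hidden from her.
\end{remark}

\section{The Global Bound}\label{sec_global}

It remains to maximize the right-hand side of \eqref{eq_rho_bound}. The worst case has extreme crowding, one large shareholder, and equal shares for the others. For $0<s<1$, put
\begin{equation}\label{eq_H}
    H_m(s):=\frac{1+\dfrac1{1-s}}{\dfrac{s}{1-s}+\dfrac{(m-1)(1-s)}{m-2+s}}
    =\frac{(2-s)(m-2+s)}{ms^2-ms+m-1}.
\end{equation}
The following lemma is proved in Appendix~\ref{app_scalar}.

\begin{Lem}[The scalar problem]\label{lem_scalar}
The maximum of $H_m$ on $(0,1)$ is $\gamma_m>1$. It is attained at
\[
    \hat s_m:=\frac{m\gamma_m+4-m}{2(m\gamma_m+1)},
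\]
and $\hat s_m\le1/2$ for $m\ge3$. The sequence $\gamma_m$ increases to $\gamma_\infty$.
\end{Lem}

We can now prove Theorem~\ref{thm_main}\ref{it_gamma}.

\begin{Prop}[Exact loss with common technologies]\label{prop_gamma}
Every equilibrium of an $m$-player game with common technologies satisfies $\Lambda(x)\le\gamma_m$.

Conversely, for every $\delta>0$ there are a game in $\M_1$ with $m+1$ projects and equal resources, an equilibrium $x$, and a profile $z$ such that $F^j(z)\ge(\gamma_m-\delta)F^j(x)$ for all $j$. If $m\ge3$, then $x$ is the only equilibrium of this game.
\end{Prop}

\begin{proof}
Write $\gamma=\gamma_m$. By Proposition~\ref{prop_one_project}, it suffices to bound the right-hand side of \eqref{eq_rho_bound} by $\gamma$. We have
\[
    \sum_j\frac{s^j}{1-es^j}=1+\sum_j\frac{e(s^j)^2}{1-es^j},
\]
so the required inequality is equivalent to
\begin{equation}\label{eq_monotone_form}
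    \frac{e}{1-e\bar s}\left[1-\gamma\sum_j(s^j)^2\,\frac{1-e\bar s}{1-es^j}\right]\le\gamma-1 .
\end{equation}
This is clear if the bracket is nonpositive, which includes the case $\bar s=1$. Otherwise $\bar s<1$ and both factors on the left are nonnegative. Both are nondecreasing in $e$ on $[0,1]$, the second because $s^j\le\bar s$. It therefore suffices to treat $e=1$. By convexity of $t\mapsto t/(1-t)$, applied to the $m-1$ shares other than a largest one,
\[
    \sum_j\frac{s^j}{1-s^j}\ge\frac{\bar s}{1-\bar s}+\frac{(m-1)(1-\bar s)}{m-2+\bar s}.
\]
At $e=1$ the right-hand side of \eqref{eq_rho_bound} is thus at most $H_m(\bar s)\le\gamma$.

For the converse, let $s=\hat s_m$, let $r^j=1$ for all $j$, and fix $\eps\in(0,1)$. For $i\le m$, put
\begin{equation}\label{eq_extremal}
    b_i=\eps^2,\qquad
    x_i^j=\begin{cases}s,&j=i,\\ (1-s)/(m-1),&j\ne i,\end{cases}
    \qquad
    a_i^j=\frac{(1+\eps^2)^2}{1+\eps^2-x_i^j}.
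\end{equation}
Project $m+1$ has $a_{m+1}^j=b_{m+1}=1/\eps$ and is unused. All marginal utilities $a_i^j(L_i-x_i^j)/L_i^2$ equal one, so $x$ is an equilibrium. As $\eps\downarrow0$, each $F^j(x)$ tends to the denominator of the first fraction in \eqref{eq_H}.

In the profile $z$, let player $j$ invest $\eps$ in project $j$ and $1-\eps$ in project $m+1$. Then
\[
    F^j(z)=\frac{a_j^j}{1+\eps}+\frac{1-\eps}{1+m\eps(1-\eps)}\longrightarrow\frac1{1-s}+1 .
\]
Hence $F^j(z)/F^j(x)\to H_m(\hat s_m)=\gamma_m$. Uniqueness for $m\ge3$ is proved in Appendix~\ref{app_unique}.
\end{proof}

\begin{Cor}[Coalitions]\label{cor_coalitions}
Consider an equilibrium of a game with common technologies. A coalition of $k\ge2$ players cannot give all its members a gain larger than $\gamma_k$ by changing their investments and redistributing their outputs, if the other players keep their strategies.
\end{Cor}

\begin{proof}
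With the outsiders' investments fixed, the members play a $k$-player commons game whose common technologies are the residual technologies of Lemma~\ref{lem_residual}. Their strategies form an equilibrium of this game, and Proposition~\ref{prop_gamma} applies.
\end{proof}

\begin{remark}[Large baselines]
Keeping only the largest share in the sum $\sum_je(s^j)^2/(1-es^j)$, we obtain from \eqref{eq_rho_bound}
\[
    \rho\le1+\frac{e(1-\bar s^2)}{1-e\bar s(1-\bar s)}\le1+e\,\frac{1-\bar s^2}{1-\bar s+\bar s^2}\le1+\frac{2e}{\sqrt3}.
\]
The last step is the limit of $H_m\le\gamma_m$ as $m\to\infty$. In $\M_1$ this gives
$\Lambda(x)\le1+\frac2{\sqrt3}R/(R+\min_ib_i)$. A substantial loss thus requires a project whose baseline is not large compared with the resources.
\end{remark}

\section{Common Returns and the Resource Vector}\label{sec_common}

In the games \eqref{eq_extremal}, every project has a different largest shareholder. With common returns this cannot happen: one player leads in all crowded projects. This additional structure gives the exact answer for each resource vector, which is Theorem~\ref{thm_main}\ref{it_pi}.

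\begin{Prop}[Exact loss for a given resource vector]\label{prop_pi}
Every equilibrium of a game with common returns satisfies $W^\ast/W(x)\le\pi(r)$. For every $r$, the supremum of $W^\ast/W(x)$ over two-project games in $\M_0$ equals $\pi(r)$.
\end{Prop}

\begin{proof}
Apply Proposition~\ref{prop_values} with $v_i^j=1/c^j$. Let $k$ be a player with the smallest rate $c:=c^k$, and write $s_i:=s_i^k$. If $s_i^j>0$, then
\begin{equation}\label{eq_leader}
    P_i\ge P_i(1-e_is_i^j)=c^j\ge c\ge P_i(1-e_is_i).
\end{equation}
It follows that $P_i(1-e_is_i)=c$ for every used project. This is property (b) if $s_i>0$, and it follows from \eqref{eq_leader} if $s_i=0$. It also follows from \eqref{eq_leader} that $s_i\ge s_i^j$ for all $j$ whenever $e_i>0$.

Using $f_i(X_i)=P_iX_i$, the inequality in \eqref{eq_two_values}, and property (c), we get
\[
    \frac{W(x)}c=R+\sum_i\frac{e_is_iX_i}{1-e_is_i},
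    \qquad
    \frac{W^\ast}c\le R+\sum_i\frac{e_iX_i}{1-e_is_i},
\]
where the sums run over the used projects. Define
\[
    \theta_i:=\frac{e_i(1-s_i)}{1-e_is_i}\in[0,1],\qquad
    T:=\sum_i\theta_iX_i,\qquad h:=\sum_i\theta_ix_i^k .
\]
Then $W^\ast-W(x)\le cT$, and we may assume $T>0$. If $\theta_i>0$, then $e_i>0$ and $1/m\le s_i<1$. Hence $0<h<T$, and also $h\le r^k\le r^1$. Jensen's inequality with the weights $\theta_iX_i/T$ gives
\[
    \frac{W(x)}c\ge R+\sum_{i:\,\theta_i>0}\theta_iX_i\frac{s_i}{1-s_i}\ge R+\frac{Th}{T-h},
    \qquad\text{so}\qquad
    \frac{W^\ast}{W(x)}\le1+\Bigl(\frac RT+\frac h{T-h}\Bigr)^{-1}.
\]
For every player, $\sum_i\theta_ix_i^j\le\min\{r^j,h\}$. Summing over $j$ gives $T\le S(h)$. The last bound increases with $T$, so it is at most $\pi(r)$.

For sharpness, define
\[
    A(h):=\frac{S(h)^2}{S(h)-h}=\frac{S(h)}{1-h/S(h)},\qquad 0<h<R.
\]
Both $S(h)$ and $h/S(h)$ are nondecreasing. The first increases strictly on $(0,r^1]$ and the second on $[r^1,R)$, so $A$ is strictly increasing. Fix $h\in(0,r^1]$, and take
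\[
    (a_1,b_1)=(A(h),\eps^2),\qquad (a_2,b_2)=(1/\eps,1/\eps).
\]
Every game in $\M_0$ has an equilibrium~\cite[Proposition~3.2]{SGM}. Let $\eps\downarrow0$ along a sequence on which the equilibrium investments $x_1^j$ converge to limits $\xi^j$, and put $X:=\sum_j\xi^j$. All marginal utilities in project 2 tend to one.

A player with the smallest investment in project 1 has marginal utility at least $a_1/(2L_1)$ there. If $X=0$, this would tend to infinity while she invests in project 2, which is impossible. Hence $X>0$. With $h':=X-X^2/a_1$, the marginal utility of player $j$ in project 1 tends to $1+a_1(h'-\xi^j)/X^2$. Thus $\xi^j>0$ implies $\xi^j\le h'$, and $\xi^j<r^j$ implies $\xi^j\ge h'$. Consequently $0<h'<R$ and $\xi^j=\min\{r^j,h'\}$. This means that $X=S(h')$ and $a_1=A(h')$, so $h'=h$.

The equilibrium welfare therefore tends to $A(h)+R-S(h)$. The welfare of the inputs $(\eps,R-\eps)$ tends to $A(h)+R$. Since $A(h)-S(h)=hS(h)/(S(h)-h)$, the second limit divided by the first is
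\[
    1+\Bigl(\frac R{S(h)}+\frac h{S(h)-h}\Bigr)^{-1}.
\]
Maximizing over $h$ completes the proof.
\end{proof}

Since $S(h)\le R$ and $S(h)\le mh$, we have $\pi(r)\le2-1/m$. Equality requires $S(h)=R=mh$ for some $h$, which holds exactly when the resources are equal.

\section{Player-Specific Technologies and Correlated Play}\label{sec_specific}

When the technologies differ between players, there is no common output to redistribute. We therefore compare an equilibrium with another profile $z$. We write $Z_i$ for its total inputs and $t_i^j:=z_i^j/Z_i$ for its shares, with $t_i^j:=0$ if $Z_i=0$. The argument treats each player separately and bounds her gain in terms of $\sum_it_i^jX_i$, the equilibrium input behind her new shares.

Two elementary lemmas are needed, and both are proved in Appendix~\ref{app_two}. For $0<d<1$, put
\[
    \omega(d):=\begin{cases}8/(27d),&d\le4/9,\\[2pt] 2(1-\sqrt d),&d\ge4/9,\end{cases}
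    \qquad\text{and let}\qquad \kappa:=\frac{2(\sqrt3-1)}3<\frac12 .
\]

\begin{Lem}[Moment inequality]\label{lem_moment}
For every random variable $s$ with values in $[0,1]$ and every $d\in(0,1)$,
\[
    1-d\le\E[s^2]+\omega(d)\bigl(\E\sqrt{1-s}\bigr)^2 .
\]
\end{Lem}

\begin{Lem}[Gain of one player]\label{lem_gain}
Let $r,V,V'>0$ and $T\ge0$ satisfy
\begin{equation}\label{eq_key}
    (1-d)(V'-r)\le V-r+\omega(d)\,T\qquad\text{for all }d\in(0,1).
\end{equation}
Then $\log(V'/V)\le\log\gamma_\infty+\kappa\,(T/r-1)$.
\end{Lem}

\subsection{Pure Equilibria}

We first prove Theorem~\ref{thm_main}\ref{it_specific}.

\begin{Prop}[Player-specific technologies]\label{prop_specific}
Let $x$ be an equilibrium of a commons game, and let $z$ be a profile. If $y^j(z)$ gives each player $j$ a gain $g^j$, then $\prod_j(g^j)^{r^j/R}\le\gamma_\infty$.

Conversely, let $r^1\le R/2$ and $\delta>0$. There are a game in $\M_2$ with resources $r$, an equilibrium $x$, and a profile $z$ such that $F^j(z)\ge(\gamma_\infty-\delta)F^j(x)$ for all $j$.
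\end{Prop}

\begin{proof}
Fix a player $j$ and a used project $i$, and omit both indices. By \eqref{eq_two_values},
\[
    \sigma:=v\,y(x)-sX=\frac{es^2X}{1-es},
    \qquad
    v\,y(z)-tZ\le\frac{teX}{1-es}.
\]
For a constant $s$, Lemma~\ref{lem_moment} reads $1-d\le s^2+\omega(d)(1-s)$. Multiply it by $teX/(1-es)$, and use $t\le1$ and $e(1-s)\le1-es$. With the indices restored, this gives
\begin{equation}\label{eq_projectwise}
    (1-d)\bigl(v_i^jy_i^j(z)-z_i^j\bigr)\le\sigma_i^j+\omega(d)\,t_i^jX_i .
\end{equation}
For an unused project, \eqref{eq_projectwise} holds with $\sigma_i^j=0$ by Proposition~\ref{prop_values}(c). Summing over the projects yields \eqref{eq_key} with
\[
    r=r^j,\qquad V=v^j\cdot y^j(x),\qquad V'=v^j\cdot y^j(z),\qquad T=T^j:=\sum_it_i^jX_i .
\]
Here $V\ge r^j$, and $V'\ge g^jV$ by Proposition~\ref{prop_values}(a). Lemma~\ref{lem_gain} gives
\[
    r^j\log g^j\le r^j\log\gamma_\infty+\kappa\,(T^j-r^j).
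\]
Since $\sum_jT^j\le\sum_iX_i=R$, summing over the players proves the bound.

For the converse, divide a circle of length $R$ into half-open arcs of lengths $r^1,\dots,r^m$. Let $q_i^j$ be the length of the part of arc $j$ whose antipodes lie in arc $i$. Then $\sum_iq_i^j=r^j$ and $\sum_jq_i^j=r^i$. Moreover $q_j^j=0$, because $r^j\le R/2$.

Let $\tau:=2-\sqrt3$. Take $m+1$ projects, leave the last one unused, and put
\[
    x_j^j=\tau r^j,\qquad x_i^j=(1-\tau)q_i^j\quad(i\le m,\ i\ne j).
\]
Then $X_i=r^i$ for $i\le m$. Choose $b_j^j=\eps^2$, and $b_i^j=1/\eps$ for all $i\ne j$. With $L_i^j:=b_i^j+X_i$, choose $a_i^j=(L_i^j)^2/(L_i^j-x_i^j)$. All marginal utilities equal one, so $x$ is an equilibrium. In the profile $z$, let player $j$ invest $\eps$ in project $j$ and the rest in project $m+1$. As $\eps\downarrow0$,
\[
    F^j(x)\to r^j\Bigl(\frac{\tau}{1-\tau}+1-\tau\Bigr),\qquad
    F^j(z)\to r^j\Bigl(\frac1{1-\tau}+1\Bigr).
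\]
Hence $F^j(z)/F^j(x)\to(2-\tau)/(1-\tau+\tau^2)=\gamma_\infty$.
\end{proof}

Together with Proposition~\ref{prop_gamma}, this shows that $\gamma_\infty$ is also the sharp bound on the geometric mean in $\M_1$, if the number of players is unrestricted.

\subsection{Correlated Equilibria}

At a correlated equilibrium a player does not know the loads she faces, so her shares are random. This is where Lemma~\ref{lem_moment} is needed in full. The next two propositions give the upper bounds in Theorem~\ref{thm_main}\ref{it_corr}.

\begin{Prop}[Correlated equilibria]\label{prop_ce}
In $\M_2$, every correlated equilibrium $x$ and every profile $z$ satisfy
$\prod_j\bigl(F^j(z)/\E F^j(x)\bigr)^{r^j/R}\le\gamma_\infty$.
\end{Prop}

\begin{proof}
Fix a player $j$, and write $\E_j$ for expectation conditional on $x^j$. Her conditional best-response problem is concave and has a multiplier $c>0$. Fix also a project, and omit both indices from $a,b,x,z,t,X,Z$. Put
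\[
    v:=\frac ac,\qquad u:=X-x,\qquad L:=b+X,\qquad s:=\frac xL,\qquad \bar X:=\E_jX,\qquad \bar L:=b+\bar X .
\]
In this proof $s$ is the share of the load, including the baseline. The investment $x$ attains
\[
    \sigma:=\max_{\xi\ge0}\Bigl(v\,\E_j\frac{\xi}{b+u+\xi}-\xi\Bigr).
\]
Hence $v\,\E_j[(1-s)/L]\le1$, with equality if $x>0$. It follows that $x=v\,\E_j[s(1-s)]$, and therefore $\sigma=v\,\E_j[s^2]$. The Cauchy--Schwarz inequality gives
\[
    v\bigl(\E_j\sqrt{1-s}\bigr)^2\le v\,\E_j\Bigl[\frac{1-s}L\Bigr]\,\E_jL\le\bar L .
\]
By Lemma~\ref{lem_moment},
\begin{equation}\label{eq_ce_first}
    (1-d)\,v\le\sigma+\omega(d)\bar L .
\end{equation}

Next, put $y:=z/(b+Z)\in[0,1)$ and consider the investment $\xi=\bar Ly/(1-y)$. Since $b+\E_ju\le\bar L$, Jensen's inequality gives $\E_j[\xi/(b+u+\xi)]\ge\xi/(\bar L+\xi)=y$. Therefore
\begin{equation}\label{eq_ce_second}
    vy\le\sigma+\frac{\bar Ly}{1-y}.
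\end{equation}
Multiply \eqref{eq_ce_first} by $y\bar X/\bar L$ and \eqref{eq_ce_second} by $(1-d)b/\bar L$, and add. The coefficient of $\sigma$ is at most one. Using
\begin{equation}\label{eq_y_facts}
    y\le t,\qquad \frac{by}{1-y}=\frac{bz}{b+Z-z}\le z,
\end{equation}
we obtain $(1-d)(vy-z)\le\sigma+\omega(d)\,t\bar X$.

Restore the indices and sum over the projects. This gives \eqref{eq_key} with $r=r^j$, $V=\E_jF^j(x)/c$, $V'=F^j(z)/c$, and $T=\sum_it_i^j\,\E_jX_i$. By Lemma~\ref{lem_gain}, almost surely
\[
    \log F^j(z)-\log\E_jF^j(x)\le\log\gamma_\infty+\kappa\Bigl(\frac1{r^j}\sum_it_i^j\,\E_jX_i-1\Bigr).
\]
Take expectations, and use $\E\log\E_jF^j(x)\le\log\E F^j(x)$. Then multiply by $r^j$ and sum over the players. The claim follows from $\sum_j\sum_it_i^j\,\E X_i\le R$.
\end{proof}

\begin{Prop}[Coarse correlated equilibria]\label{prop_cce}
In $\M_2$, every coarse correlated equilibrium $x$ and every profile $z$ satisfy
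$\prod_j\bigl(F^j(z)/\E F^j(x)\bigr)^{r^j/R}\le(3+\sqrt5)/2$.
\end{Prop}

\begin{proof}
Fix a player $j$, and put $\bar L_i:=b_i^j+\E X_i$. By the equilibrium condition and Jensen's inequality,
\[
    \E F^j(x)\ge K:=\max_{\xi\in\Delta^j}\sum_i\frac{a_i^j\xi_i}{\bar L_i+\xi_i}.
\]
Let $c>0$ be the multiplier of this problem, and put $v_i:=a_i^j/c$ and $\sigma_i:=\max_{\xi\ge0}\bigl(v_i\xi/(\bar L_i+\xi)-\xi\bigr)$. Then $K/c=r^j+\sum_i\sigma_i$.

Let $g=g^j:=F^j(z)/K$, and suppose that $g>1$. With $y_i:=z_i^j/(b_i^j+Z_i)$, the choice $\xi=\bar L_iy_i/(g-y_i)$ and \eqref{eq_y_facts} give
\[
    \frac{v_iy_i}{g}\le\sigma_i+\frac{\bar L_iy_i}{g-y_i}\le\sigma_i+\frac{t_i^j\,\E X_i}{g-1}+\frac{z_i^j}{g}.
\]
The left-hand sides sum to $K/c$. Hence $r^j(g-1)^2/g\le\sum_it_i^j\,\E X_i$.

The function $\chi(\ell):=2\cosh(\max\{\ell,0\})-2$ is convex and nondecreasing. We have shown that $r^j\chi(\log g^j)\le\sum_it_i^j\,\E X_i$ when $g^j>1$, and this is trivial otherwise. Summing over $j$ and applying Jensen's inequality gives $\chi\bigl(\sum_j(r^j/R)\log g^j\bigr)\le1$. Thus $\prod_j(g^j)^{r^j/R}\le(3+\sqrt5)/2$, and $g^j\ge F^j(z)/\E F^j(x)$.
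\end{proof}

\section{Examples}\label{sec_examples}

The first two examples describe the extremal games with common baselines. The third evaluates $\pi(r)$, and the fourth separates correlated from coarse correlated equilibria. Decimals are rounded.

\paragraph{Three players.}
For $m=3$ we have $\hat s_3=1/2$. With one row for each player, the equilibrium \eqref{eq_extremal} and the limiting returns of the first three projects are
\[
    x=\begin{pmatrix}1/2&1/4&1/4&0\\1/4&1/2&1/4&0\\1/4&1/4&1/2&0\end{pmatrix},
    \qquad
    \begin{pmatrix}2&4/3&4/3\\4/3&2&4/3\\4/3&4/3&2\end{pmatrix}.
\]
As $\eps\downarrow0$, these projects become fixed prizes, and the fourth returns one unit for each unit invested. Every player earns $1+1/3+1/3=5/3$. If each player took her favorite prize with a token investment and put the rest into the fourth project, she would earn $2+1=3$. Of the difference $4/3$, one unit is due to overcrowding and $1/3$ to misallocation.

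\paragraph{The cost of different tastes.}
The table compares the worst loss with common returns to the worst loss with common technologies. Its last row is the share that each player holds in her favorite project in \eqref{eq_extremal}.
\[
\begin{array}{c|cccccc}
    m&2&3&4&7&10&\infty\\\hline
    2-1/m&1.500&1.667&1.750&1.857&1.900&2.000\\
    \gamma_m&1.618&1.800&1.890&2.004&2.049&2.155\\
    \hat s_m&0.618&0.500&0.442&0.367&0.337&0.268
\end{array}
\]

\paragraph{Unequal resources.}
For two players with common returns, put $\eta:=r^2/R\le1/2$, where $r^2$ is the smaller resource. The maximum in \eqref{eq_pi} is attained at $S(h)=R\max\{\sqrt\eta,2\eta\}$, and
\[
    \pi(r)=\frac{2}{2-\sqrt\eta}\quad\text{if }\eta\le\frac14,
    \qquad
    \pi(r)=\frac{1+4\eta}{1+2\eta}\quad\text{if }\eta\ge\frac14 .
\]
For the vector $r=(15,14,3,1)$ used in~\cite{SGM}, the maximum is attained at $h=14$, and $\pi(r)=809/521\approx1.553$. Four equal players would give $1.75$.

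\paragraph{Coarse correlation can be worse.}
Take two players with resources $75$. Each has $16$ home projects. A home project has $(a,b)=(8,\eps^2)$ for its owner and $(a,b)=(1/\eps,1/\eps)$ for her rival. One further project has $a=b=1/\eps$ for both players.

One home project of each player is chosen uniformly at random and spared. The owner invests $\eps$ in the spared project and $1-\eps/15$ in each of her other $15$ home projects. Her rival invests $4$ in each of these $15$ and nothing in the spared one. As $\eps\downarrow0$, each payoff tends to
\[
    8+15\cdot\frac85+60=92 .
\]

Consider a fixed deviation. Outside her home projects, a player earns at most what she invests. An investment $\xi$ in a home project earns in expectation at most
\[
    \frac8{16}+\frac{15}{16}\cdot\frac{8\xi}{4+\xi}\le\xi+\frac12+\bigl(\sqrt{7.5}-2\bigr)^2 .
\]
The deviation therefore earns at most $75+8+16(\sqrt{7.5}-2)^2<91.8$. For small $\eps$, the random profile is a coarse correlated equilibrium.

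If each player invests $\eps$ in each of her home projects and the rest in the additional project, each payoff tends to $128+75=203$. Since $203/92>2.2>\gamma_\infty$, this completes the proof of Theorem~\ref{thm_main}\ref{it_corr}. It also shows that Proposition~\ref{prop_specific} cannot be proved by a smoothness argument in the sense of~\cite{RoughSmooth}, because such arguments extend to coarse correlated equilibria.

\section{Extensions and Open Problems}\label{sec_open}

We end with three questions that the results above leave open.

\paragraph{Resource vectors and different tastes.}
The constant $\gamma_m$ is the worst case over all resource vectors. We do not have an analogue of \eqref{eq_pi} for $\M_1$, or for $\M_2$ when one player owns more than half of the resources.

\paragraph{Learning and information.}
For coarse correlated equilibria in $\M_2$, the best constant lies between $203/92$ and $(3+\sqrt5)/2$. For correlated equilibria of $m$-player games in $\M_1$, the worst common gain from a change of profile lies between $\gamma_m$ and $\gamma_\infty$. We have determined neither value. Privately known returns are not covered by our bounds.

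\paragraph{Other sharing rules.}
The congestion fee proposed in~\cite{SGM} restores efficiency with common returns, but it depends on those returns. A rule that divides each output according to the investments alone must discourage overcrowding and also direct the output to the player who values it most. Proportional sharing guarantees $\gamma_m$. It would be interesting to know the best guarantee that any such rule can offer.

\appendix
\section{Auxiliary Proofs}

\subsection{Proof of Lemma~\ref{lem_scalar}}\label{app_scalar}

\begin{proof}
For a number $\gamma$, the inequality $H_m(s)\le\gamma$ is equivalent to
\[
    Q(s):=(m\gamma+1)s^2-(m\gamma+4-m)s+(m-1)\gamma-2(m-2)\ge0 .
\]
The discriminant of $Q$ equals $-N(\gamma)$, where
\[
    N(\gamma):=m(3m-4)\gamma^2-2(3m^2-6m+2)\gamma-m^2 .
\]
The identity $(3m^2-6m+2)^2+m^3(3m-4)=4(m-1)^3(3m-1)$ shows that $\gamma_m$ is the positive root of $N$. Since $N(1)=-4(m-1)^2<0$, we have $\gamma_m>1$.

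For $\gamma=\gamma_m$ it follows that $Q(s)=(m\gamma_m+1)(s-\hat s_m)^2$. From $\gamma_m>1$ we get $0<\hat s_m<1$, and $\hat s_m\le1/2$ is equivalent to $m\ge3$. Hence $\max H_m=H_m(\hat s_m)=\gamma_m$. Finally, $(m-1)/(m-2+s)$ decreases strictly in $m$, so $H_m(s)$ and $\gamma_m$ increase strictly. The limit is read off from \eqref{eq_gamma}.
\end{proof}

\subsection{Uniqueness in Proposition~\ref{prop_gamma}}\label{app_unique}

\begin{proof}
We use the scaling argument familiar from markets with gross substitutes. Let $m\ge3$, and let $x$ be the equilibrium \eqref{eq_extremal}, with loads $L_i$. Its marginal rates all equal one. Since $\hat s_m\le1/2$, we have $L_i/a_i^j=1-x_i^j/L_i\ge1/2$ for all $i$ and $j$.

Let $\tilde x$ be any equilibrium, with loads $\tilde L_i$ and marginal rates $c^j$. The first-order conditions give
\begin{equation}\label{eq_positive_part}
    \tilde x_i^j=\tilde L_i\Bigl(1-\frac{c^j\tilde L_i}{a_i^j}\Bigr)_+ .
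\end{equation}
Thus $\tilde L_i$ is the point at which the strictly decreasing function
\[
    \Phi_i(L):=\frac{b_i}L+\sum_j\Bigl(1-\frac{c^jL}{a_i^j}\Bigr)_+
\]
equals one. The same relations hold for $x$ with all rates equal to one. Put $\lambda:=\max\{1,c^1,\dots,c^m\}$. Termwise comparison gives $\Phi_i(L_i/\lambda)\ge1$, so $\lambda\tilde L_i\ge L_i$ for all $i$.

Suppose that $\lambda>1$, and choose $j$ with $c^j=\lambda$. The function $L\mapsto L(1-L/a_i^j)_+$ is nonincreasing for $L\ge a_i^j/2$. It equals $x_i^j$ at $L_i$ and $\lambda\tilde x_i^j$ at $\lambda\tilde L_i$. Hence $\lambda\tilde x_i^j\le x_i^j$ for all $i$, and summing over $i$ gives $\lambda\le1$, a contradiction.

So $\lambda=1$ and $\tilde L_i\ge L_i$ for all $i$. The total load is fixed, and therefore $\tilde L_i=L_i$. Now \eqref{eq_positive_part} and $c^j\le1$ give $\tilde x\ge x$. The resource constraints force $\tilde x=x$.
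\end{proof}

\subsection{Proofs of Lemmas~\ref{lem_moment} and~\ref{lem_gain}}\label{app_two}

\begin{proof}[Proof of Lemma~\ref{lem_moment}]
Put $p:=\sqrt{1-s}$. Suppose first that $d\le4/9$. The maximum of $2p-p^3$ on $[0,1]$ is $\sqrt{32/27}$, so $1-s^2=p(2p-p^3)\le\sqrt{32/27}\,p$. By the arithmetic-geometric mean inequality,
\[
    1-\E[s^2]\le\sqrt{32/27}\;\E p\le d+\frac8{27d}(\E p)^2 .
\]

Suppose now that $d\ge4/9$. Put $\tau:=1-\sqrt d\le1/3$ and $p_0:=\sqrt{1-\tau}$. Then $\omega(d)=2\tau$ and $1-d=2\tau-\tau^2$. Since
\[
    (\E p)^2\ge2p_0\E p-p_0^2=\E\bigl[1-s-(p-p_0)^2\bigr],
\]
we have
\[
    \E[s^2]+2\tau(\E p)^2-(1-d)\ge\E\bigl[(s-\tau)^2-2\tau(p-p_0)^2\bigr].
\]
The right-hand side is nonnegative, because $(s-\tau)^2=(p-p_0)^2(p+p_0)^2$ and $(p+p_0)^2\ge1-\tau\ge2\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_gain}]
Define the continuous function $\psi(d):=-\log(1-d)-\kappa d/\omega(d)$ on $(0,1)$, with $\psi(0):=0$. If $V'>V$, take $d=1-V/V'$ in \eqref{eq_key}. This gives $dr\le\omega(d)T$, and hence
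\[
    \log(V'/V)-\kappa T/r\le\psi(d).
\]
If $V'\le V$, the same inequality holds with $d=0$. It remains to show that $\psi\le\log\gamma_\infty-\kappa$.

On $[0,4/9]$ we have $\psi'(d)=1/(1-d)-27\kappa d/4$. This is positive because $d(1-d)\le1/4$ and $\kappa<1/2$. On $[4/9,1)$, substitute $\tau=1-\sqrt d\in(0,1/3]$. Then
\[
    \psi=-\log\bigl(\tau(2-\tau)\bigr)-\kappa\frac{(1-\tau)^2}{2\tau},
    \qquad
    \frac{\mathrm d\psi}{\mathrm d\tau}=\frac{1-\tau^2}{2\tau^2}\left(\kappa-\frac{4}{2/\tau+1-\tau}\right).
\]
The last fraction increases in $\tau$ and equals $\kappa$ at $\tau=2-\sqrt3<1/3$. The maximum of $\psi$ is therefore attained at this point. There $(1-\tau)^2=2\tau$ and $\tau(2-\tau)=1/\gamma_\infty$, so the maximum is $\log\gamma_\infty-\kappa$.
\end{proof}

\end{document}
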